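\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Zames--Falb Test Is Exact for Formation Control with One Fixed Sigmoid Controller and Identical Linear Agents of Infinite Gain Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free designs for diffusively coupled systems rely on passive agents to guarantee convergence on an arbitrary graph. We find the exact condition that replaces passivity when the controllers are static and the agents share a strictly proper SISO linear part $G$ that is stable under every nonnegative proportional feedback. Fix any gain and any smooth, odd, bounded controller with positive bounded slope, such as $\tanh$, and use them on every edge. We prove that copies of $G$ converge for all graphs and all desired formations if and only if $G+\kappa$ admits a Zames--Falb multiplier for every $\kappa>0$. If the condition holds, convergence persists under arbitrary Lipschitz monotone controllers and unknown Lipschitz monotone drag. If it fails, one periodic experiment on a single agent proves this, and some finite unweighted graph and formation support an exact periodic oscillation. A case study gives a non-passive agent of each kind.
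\end{abstract}

\section{Introduction}\label{sec.intro}
A cooperative controller is often designed before the network is known, and with only a rough description of the agents. Passivity makes this possible, as it is a property of a single agent that yields convergence on every undirected graph \cite{Arcak2007}. Maximal equilibrium-independent passivity (MEIP) also identifies the limit, as the solution of a network optimization problem \cite{Burger2014}.

Sharf, Koch, Zelazo and Allg\"ower \cite{Sharf2022} turned these facts into a model-free method for practical formation control. They place a nominal controller on each edge and compute its gain from a few steady-state experiments per agent. The experiments control the location of the limit, while passivity ensures that a limit exists. Agents lacking passivity are first passivized, e.g., by local feedback \cite{Jain2018}. This leaves open which agents can actually be used, and whether a well-chosen controller tolerates more agents than a general theorem can certify.

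For identical linear agents with proportional coupling, the network decomposes into modes \cite{Fax2004}, so it is enough for one agent to be stable under every proportional feedback. The classical diffusion-driven oscillations appear when such a mode loses stability \cite{Pogromsky1999}. Nonlinear controllers destroy the decomposition, and one usually resorts to sufficient conditions; see \cite{Su2026} for a recent example.

The standard relaxation of passivity for monotone nonlinearities is the multiplier test of O'Shea, Zames and Falb \cite{OShea1967,Zames1968,Safonov2000}. It was conjectured to be necessary for absolute stability \cite{Carrasco2016}, and its infeasibility has been studied through duality \cite{Jonsson1996,Zhang2022}. In discrete time, certain single-frequency obstructions yield periodic solutions \cite{Seiler2021}. However, Kharitenko has found stable Lur'e systems that fail the test \cite{Kharitenko2026}. The closest result to ours is due to Kharitenko and Scherer \cite{Kharitenko2022}. They show, in discrete time, that the test is necessary for a uniform gain bound if arbitrarily many copies of the plant may be coupled by an arbitrary multivariable cyclically monotone map. Their map is tailored to the plant. A diffusive network offers much less freedom, since each controller sees only the difference of two outputs, and in \cite{Sharf2022} it is chosen by the designer.

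We show that the choice of the graph and of the desired formation already makes the test exact. We consider strictly proper SISO linear agents $G$ that are stable under every nonnegative proportional feedback. For any one sigmoid controller and any one gain, all networks of such identical agents converge if and only if $G+\kappa$ admits a multiplier for every $\kappa>0$. Hence, an agent that works with $\tanh$ on all graphs and formations works with all static Lipschitz monotone controllers. We also express the condition in terms of measured input-output correlations, and obtain an exact coupling threshold for possibly unstable agents. Sufficiency of the multiplier is classical. Our contribution is necessity, which we prove by constructing an exact periodic trajectory of a finite network in continuous time.

\paragraph*{Notations}
Graphs are finite, simple, connected and undirected, unless stated otherwise. The incidence matrix $\E$ has one row per vertex, and the column of an arbitrarily oriented edge $e=(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. Scalar functions act entrywise on vectors and pointwise on signals. The imaginary unit is $\jj$. A $C^2$ function $r$ with period $T$ is \emph{peaked} if $r''(0)<0$ and $r(\tau)<r(0)$ for $\tau\notin T\mathbb Z$. This is a $C^2$-open condition among $T$-periodic functions with $r'(0)=0$.

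\section{Background: Diffusive Coupling and Multipliers}\label{sec.back}
\subsection{Diffusively Coupled Systems}
Each vertex carries an agent with input $u_i$ and output $y_i$, and each edge carries a controller with input $\zeta_e$ and output $\mu_e$. They are connected by $\zeta=\E^Ty$ and $u=-\E\mu$. A \emph{formation} is a vector $\zeta^\star=\E^Ty^\star$, where $y^\star$ is a constant vector of targets. Practical formation control asks that $\zeta(t)$ converge to a point within a given distance $\varepsilon$ of $\zeta^\star$ \cite{Sharf2022}. We call a system \emph{convergent} if it has an equilibrium that attracts all trajectories.

\subsection{Zames--Falb Multipliers}
\begin{defn}
A stable transfer function $H$ \emph{admits a multiplier} if there is $h\in L_1(\R)$, with $h\ge0$ and $\int h\le1$, whose Fourier transform $\hat h$ satisfies
\[
\inf_{\omega\in\R}\re\big[(1-\hat h(\omega))H(\jj\omega)\big]>0 .
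\]
\end{defn}
The choice $h=0$ gives strict passivity. We use the following form of the multiplier theorem \cite{Zames1968,Safonov2000}, whose proof is recalled in the appendix.

\begin{prop}\label{prop.suff}
Let $G(s)=C(sI-A)^{-1}B$ with $A$ Hurwitz, and suppose $G+\kappa$ admits a multiplier for every $\kappa>0$. If $\Phi:\R^n\to\R$ is convex and $\nabla\Phi$ is Lipschitz, then $n$ copies of $(A,B,C)$ with the input $-\nabla\Phi(y)$ form a convergent system.
\end{prop}

\section{Problem Formulation}\label{sec.prob}
We consider the agents
\begin{equation}\label{eq.agent}
\dot x_i=Ax_i+B(u_i-f_i(y_i)),\qquad y_i=Cx_i ,
\end{equation}
where $(A,B,C)$ is a minimal realization of a SISO transfer function $G\neq0$. The functions $f_i$ are Lipschitz and nondecreasing, but otherwise unknown. They represent drag and, through $f_i(0)$, constant exogenous forces. The controllers are
\begin{equation}\label{eq.ctrl}
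\mu_e=a_e\gamma_e(\zeta_e-\zeta_e^\star),
\end{equation}
where $a_e>0$, and $\gamma_e$ is Lipschitz and nondecreasing with $\gamma_e(0)=0$.

The experiments in \cite{Sharf2022} close a proportional loop around one agent. We assume that the linear part is stable in all such loops, i.e., that it has infinite gain margin.

\begin{assump}\label{as.gain}
$A-\beta BC$ is Hurwitz for every $\beta\ge0$.
\end{assump}

This is necessary for all networks \eqref{eq.agent}--\eqref{eq.ctrl} to be convergent, as the synchronous solutions with $f_i(y)=\beta y$ show. It implies that $G(\jj\omega)$ is never a negative real number. By the root-locus asymptotes, it also implies that $G$ has relative degree one or two and a positive high-frequency gain.

We will compare this large family of networks with a very small one.

\begin{defn}
A \emph{sigmoid} is an odd, bounded $C^2$ function $\sigma$ whose derivative is positive and bounded. Given $\alpha>0$, a \emph{$(\sigma,\alpha)$-network} is a network \eqref{eq.agent}--\eqref{eq.ctrl} in which $f_i=0$, $\gamma_e=\sigma$ and $a_e=\alpha$ for all $i,e$.
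\end{defn}

Thus, a $(\sigma,\alpha)$-network is specified by a graph and a formation only.

\begin{prob}
Under Assumption \ref{as.gain}, characterize the $G$ for which all networks \eqref{eq.agent}--\eqref{eq.ctrl} are convergent. Given $\sigma$ and $\alpha$, characterize the $G$ for which all $(\sigma,\alpha)$-networks are convergent.
\end{prob}

\section{An Exact Condition for Convergence on All Graphs}\label{sec.main}
We first show that the two questions have the same answer, and then discuss the consequences for choosing gains.

\subsection{Theory}
Apply a multisine $u(t)=\sum_{k\in\HH}\sqrt{2\rho_k}\cos(k\omega_0t)$ to $G$, where $\HH$ is a finite set of positive integers and $\omega_0,\rho_k>0$. Let $y$ be the periodic response and $T=2\pi/\omega_0$. From these signals alone, one can compute
\begin{align}
r_u(\tau)&=-\frac1T\int_0^Tu(t)y(t+\tau)\,dt\nonumber\\
&=-\sum_{k\in\HH}\rho_k\re\big[G(\jj k\omega_0)e^{\jj k\omega_0\tau}\big].\label{eq.corr}
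\end{align}

\begin{defn}
The multisine $u$ is a \emph{witness} if $r_u$ is peaked.
\end{defn}

An experiment disproves passivity when the input-output correlation is negative at zero lag. It is a witness when the correlation has its unique, nondegenerate minimum there.

\begin{thm}\label{thm.main}
Suppose Assumption \ref{as.gain} holds, and fix any sigmoid $\sigma$ and any $\alpha>0$. The following are equivalent:
\begin{itemize}
\item[i)] $G+\kappa$ admits a multiplier for every $\kappa>0$.
\item[ii)] Every network \eqref{eq.agent}--\eqref{eq.ctrl} is convergent.
\item[iii)] Every $(\sigma,\alpha)$-network is convergent.
\item[iv)] $G$ has no witness.
\end{itemize}
If they fail, then for every $\varepsilon>0$ some $(\sigma,\alpha)$-network has a periodic trajectory on which a relative output has peak-to-peak amplitude larger than $\varepsilon$.
\end{thm}

The proof rests on two propositions. The first is a duality statement in the spirit of \cite{Jonsson1996,Zhang2022,Kharitenko2022}, and is proved in the appendix. The second is the main step, and is proved in Section \ref{sec.constr}.

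\begin{prop}\label{prop.witness}
Under Assumption \ref{as.gain}, if $G+\kappa$ admits no multiplier for some $\kappa>0$, then $G$ has a witness.
\end{prop}

\begin{prop}\label{prop.osc}
Under Assumption \ref{as.gain}, if $G$ has a witness, then the periodic trajectories described in Theorem \ref{thm.main} exist.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The linear parts in \eqref{eq.agent}--\eqref{eq.ctrl} receive the input $-\nabla\Phi(y)$, where
\begin{equation}\label{eq.Phi}
\Phi(y)=\sum_i\int_0^{y_i}f_i+\sum_ea_e\int_0^{(\E^Ty-\zeta^\star)_e}\gamma_e .
\end{equation}
Hence i) implies ii) by Proposition \ref{prop.suff}, and iii) is a special case of ii). Proposition \ref{prop.osc} shows that iii) implies iv), and gives the last claim. Finally, iv) implies i) by Proposition \ref{prop.witness}.
\end{proof}

\begin{rem}
Linearization cannot detect these oscillations. At an equilibrium of a $(\sigma,\alpha)$-network, the Jacobian is $I\otimes A-L\otimes BC$ for a weighted Laplacian $L$, and it is Hurwitz by Assumption \ref{as.gain}. Also, if $G(0)\ne0$, the targets $y_i^\star$ can be traded for constant input disturbances $-y_i^\star/G(0)$. The oscillation then occurs in a consensus problem.
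\end{rem}

\subsection{Determination of Gains Without Passivity}
\begin{rem}\label{rem.gain}
Suppose Assumption \ref{as.gain} and i) hold, and $G(0)>0$. Take strictly increasing $\gamma_e$ and $a_e=\alpha$. Put $K^\star(y)=\sum_i\big(y_i^2/(2G(0))+\int_0^{y_i}f_i\big)$ and $\Gamma(\zeta)=\sum_e\int_0^{\zeta_e}\gamma_e$. The network converges to the minimizer of $K^\star(y)+\alpha\Gamma(\E^Ty-\zeta^\star)$. Comparison with $y^\star$ shows that the limit satisfies
\[
\alpha\Gamma(\zeta-\zeta^\star)\le m:=K^\star(y^\star)-\min K^\star .
\]
So any $\alpha>m/\min_{\|\zeta\|=\varepsilon}\Gamma(\zeta)$ achieves practical formation control. This is the argument of \cite{Sharf2022}, where $m$ is bounded using steady-state experiments. These experiments converge by Proposition \ref{prop.suff} with $n=1$, so passivity is not needed.
\end{rem}

Strong coupling can also compensate for an unstable agent. If all slopes of $\gamma_e$ are at least $\ell_e$, and the second smallest eigenvalue of $\E\diag(a_e\ell_e)\E^T$ is at least $\lambda$, we say that the network has \emph{coupling strength at least $\lambda$}.

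\begin{cor}\label{cor.threshold}
Let $\lambda>0$ and $f_i=0$, and do not impose Assumption \ref{as.gain} on $G$. The relative outputs converge to a limit independent of the initial state, in every network \eqref{eq.agent}--\eqref{eq.ctrl} of coupling strength at least $\lambda$, if and only if $G_\lambda=G/(1+\lambda G)$ satisfies Assumption \ref{as.gain} and condition i).
\end{cor}

The proof is given at the end of Section \ref{sec.finite}.

\section{From One Experiment to an Oscillating Network}\label{sec.constr}
We now prove Proposition \ref{prop.osc}. We prescribe a periodic output for each agent in a continuum, and find polynomial controllers that supply the required inputs. We then pass to a finite network whose oscillation can be retuned after small changes of the controllers. This lets us replace all controllers by $\alpha\sigma$.

Fix a witness. Rescale time so that $\omega_0=1$, write $G_k=G(\jj k)$, and delete from $\HH$ every $k$ with $G_k=0$. Some $G_k$ with $k\in\HH$ is not real. Otherwise all of them would be positive, and $r_u$ would be minimal at $0$.

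In this section, all signals are $2\pi$-periodic, and $\langle v,w\rangle$ is the mean of $vw$. Let $X$ be the space of continuous zero-mean signals with the supremum norm. Let $V\subset X$ be spanned by $\cos kt$ and $\sin kt$ for $k\in\HH$. The operator $\bG$ multiplies the $k$-th Fourier coefficient by $G_k$ for $k\ne0$, and annihilates constants. It is invertible on $V$. As $G$ is strictly proper, $\bG$ and its adjoint $\bG^*$ map $L_2$ boundedly into the Sobolev space $H^1$, hence compactly into $X$.

\subsection{Edge Waveforms}
Choose $\delta>0$ so small that
\[
r(\tau)=-\sum_{k\in\HH}\rho_k\re\big[(G_k+\delta|G_k|^2)e^{\jj k\tau}\big]
\]
is peaked. Consider the hyperplane $V_t=\{v\in V:\dot v(t)=0\}$. Every $v\in V_t$ close to $r(\cdot-t)$ attains its maximum only at $t$. For such $v$, a number $b>\|v\|$ and odd $d$, define
\[
\psi_d(x)=\frac{(x+b)^d-b^d}{\langle(v+b)^d,1\rangle}.
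\]
These polynomials are nondecreasing and vanish at $0$. As the normalized powers of $v+b$ concentrate at $t$,
\begin{equation}\label{eq.peak}
\lim_{d\to\infty}\langle\psi_d(v),z\rangle=z(t)\qquad\text{for all }z\in X .
\end{equation}

\begin{lem}\label{lem.wave}
There are an inner product $[\cdot,\cdot]$ on $V$, finitely many $v_l\in V$ with $[v_l,v_l]=1$, and nondecreasing polynomials $\psi_l$ with $\psi_l(0)=0$, such that
\begin{equation}\label{eq.wave}
-\bG^{-1}y=\delta y+\sum_l[y,v_l]\,\psi_l(v_l)\qquad\text{for all }y\in V .
\end{equation}
\end{lem}

\begin{proof}
Consider the convex cone generated by the functions $\tau\mapsto\langle\psi(v),v(\cdot+\tau)\rangle$, where $v\in V$ and $\psi$ is a nondecreasing polynomial vanishing at $0$. It lies in $V_0$, because $\langle\psi(v),\dot v\rangle=0$. By \eqref{eq.peak}, its closure contains a neighborhood of $r$ in $V_0$. A finite-dimensional convex set has the same interior as its closure, so $r(\tau)=\sum_l\langle\psi_l(v_l),v_l(\cdot+\tau)\rangle$ for finitely many such pairs with $v_l\ne0$.

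For $z\in V$, put
\[
Sz=\sum_l\frac1{2\pi}\int_0^{2\pi}\langle z,v_l(\cdot+s)\rangle\,\psi_l(v_l(\cdot+s))\,ds .
\]
Exchanging the integrals gives $(Sz)(t)=\langle z,r(\cdot-t)\rangle$. Hence $S$ multiplies $e^{\jj kt}$, $k\in\HH$, by
\[
-\tfrac12\rho_k(\overline{G_k}+\delta|G_k|^2)=-\tfrac12\rho_k|G_k|^2(G_k^{-1}+\delta).
\]
That is, $S=-(\bG^{-1}+\delta)\Sigma$, where $\Sigma$ is the positive definite operator on $V$ with symbol $\rho_k|G_k|^2/2$. Define $[y,v]=\langle\Sigma^{-1}y,v\rangle$ and take $z=\Sigma^{-1}y$.

The integrand defining $S$ is a trigonometric polynomial in $s$ of bounded degree. The integral is therefore an average over finitely many equally spaced shifts, and we relabel the shifted waveforms to get \eqref{eq.wave}. Replacing $(v,\psi(x))$ by $(v/c,c\psi(cx))$ with $c>0$ normalizes $v$ without changing its term.
\end{proof}

\subsection{A Continuum of Agents}
Let $\Omega$ be the closed unit ball of $[\cdot,\cdot]$. Integrals over $\Omega$ refer to the uniform probability measure. Each $y\in\Omega$ labels an agent whose intended output is $y$ itself. Let $d\ge1$ bound the degrees of the $\psi_l$, and let $W$ be the finite-dimensional span of $\{v^m:v\in V,\ 1\le m\le d\}$.

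A \emph{kernel} is a function $\gamma(y,y';x)=\sum_{m=1}^dc_m(y,y')x^m$ such that $\gamma(y',y;-x)=-\gamma(y,y';x)$, and each $c_m$ is a finite sum of products of a continuous function of $y$ and one of $y'$. It describes the controller between the agents $y$ and $y'$. Agent $y$ receives the input $-\F\gamma(y)$, where
\[
\F\gamma(y)=\int_\Omega\gamma(y,y';y-y')\,dy'\in W .
\]
Set $\bar x=2+2\max_{y\in\Omega}\|y\|$.

\begin{lem}\label{lem.cont}
There is a kernel with $\F\gamma(y)=-\bG^{-1}y$ on $\Omega$, and $\partial_x\gamma\ge\delta/2$ whenever $|x|\le\bar x$.
\end{lem}

\begin{proof}
The kernel $\delta x$ produces the term $\delta y$ in \eqref{eq.wave}. We approximate the remaining terms, and then remove the error.

\emph{Approximation.} Fix one pair $(v,\psi)$ from Lemma \ref{lem.wave}. The reflection $Jz=z-2[z,v]v$ preserves $\Omega$ and its measure, and an edge from $z$ to $Jz$ sees a multiple of $v$. Let $\chi:\R\to[0,1]$ be even and continuous, zero near $0$, and one outside $[-\eta,\eta]$. Writing $s=[z,v]$, define
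\[
g_z(x)=\chi(s)\,s\,\psi\big(x/(2s)\big).
\]
This is a nondecreasing polynomial in $x$, for either sign of $s$, and its coefficients are continuous in $z$. Moreover, $g_{Jz}(-x)=-g_z(x)$ and $g_z(z-Jz)=\chi(s)s\psi(v)$.

Take a finite continuous partition of unity $\{\varphi_a\}$ on $\Omega$ with no zero member, and let $P(y,z)=\sum_a\varphi_a(y)\varphi_a(z)/\int\varphi_a$. Then
\[
\gamma(y,y';x)=\int_\Omega P(y,z)P(y',Jz)\,g_z(x)\,dz
\]
is nondecreasing in $x$, and the substitution $z\mapsto Jz$ shows that it is a kernel. As $P$ integrates to one in each argument, $\F\gamma(y)$ is an average of $g_z(y-y')$ over $z$ near $y$ and $y'$ near $Jz$. It tends uniformly to $g_y(y-Jy)$ as the supports of the $\varphi_a$ shrink. Taking $\eta$ small and summing over $l$, we conclude that $w(y)=\sum_l[y,v_l]\psi_l(v_l)$ is a uniform limit of functions $\F\gamma$ with nondecreasing kernels $\gamma$.

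\emph{Correction.} We use the term $\delta x$ as a prestress, as is done for cable networks \cite{Bouchitte2019}. For $N\in C(\Omega,W)$, define the kernel
\[
\gamma_N(y,y';x)=\sum_{m=1}^d\langle N(y)-N(y'),(y-y')^m\rangle\,x^m
\]
and let $\mathcal TN=\F\gamma_N$. With $\Theta(v)\xi=\sum_m\langle\xi,v^m\rangle v^m$, we have
\[
\mathcal TN(y)=\Big(\int\Theta(y-y')\,dy'\Big)N(y)-\int\Theta(y-y')N(y')\,dy' .
\]
The operator in parentheses is continuous in $y$ and positive definite on $W$. Indeed, a vector in its null space is orthogonal to $v^m$ for all $v$ in the set $y-\Omega$, which has nonempty interior, and hence for all $v\in V$. The second term has finite rank, since $\Theta$ is a polynomial. So $\mathcal T$ is a Fredholm operator of index zero on $C(\Omega,W)$.

For every kernel, antisymmetry gives
\[
\int\langle\F\gamma,N\rangle=\frac12\iint\langle\gamma(y,y';y-y'),N(y)-N(y')\rangle .
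\]
If $\mathcal TN=0$, the choice $\gamma=\gamma_N$ shows that all coefficients of $\gamma_N$ vanish. Then the right-hand side vanishes for every kernel. Thus all functions $\F\gamma$ lie in the closed subspace $(\ker\mathcal T)^\perp$. This subspace contains the range of $\mathcal T$ and has the same finite codimension, so the two are equal. In particular, $w$ is in the range.

Choose a nondecreasing kernel $\gamma^0$ with $w-\F\gamma^0$ small. By the open mapping theorem, $w-\F\gamma^0=\mathcal TN$ with $N$ so small that $|\partial_x\gamma_N|\le\delta/2$ for $|x|\le\bar x$. The kernel $\delta x+\gamma^0+\gamma_N$ is as required.
\end{proof}

\subsection{A Finite Network with a Regular Oscillation}\label{sec.finite}
We use the averaging theorem of Seymour and Zaslavsky \cite{Seymour1984}, in the following special case. For any finitely many continuous real functions on a ball, there are finitely many points over which the unweighted average of each function equals its mean over the ball.

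Fix the kernel of Lemma \ref{lem.cont}. The functions $y'\mapsto\gamma(y,y';y-y')$, $y\in\Omega$, span a finite-dimensional space. Apply the theorem to the coordinates of a basis of this space, and to all monomials on $V$ of degree at most $D$, where $D\ge2$. We obtain points $y_1,\dots,y_n\in\Omega$, not all equal, with $\sum_iy_i=0$ and
\begin{equation}\label{eq.finite}
\frac1n\sum_j\gamma(y_i,y_j;y_i-y_j)=-\bG^{-1}y_i .
\end{equation}
On the complete graph, assign $\gamma_e(x)=\gamma(y_i,y_j;x)/n$ to the edge $e=(i,j)$, and write $\gamma=(\gamma_e)$ for the stacked map. Then $y^0=(y_1,\dots,y_n)$ satisfies
\begin{equation}\label{eq.loop}
y^0+\bG\E\gamma(\E^Ty^0)=0 .
\end{equation}
This is already an exact oscillation. To perturb it, we need a rigidity lemma.

\begin{lem}\label{lem.rigid}
Let $N:\Omega\to X$ be continuous, and suppose
\begin{equation}\label{eq.rigid}
\langle N(y)-N(y'),(y-y')^m\rangle=0
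\end{equation}
for all $y,y'\in\Omega$ and all $m\ge1$. Then $N(y)=c+b\dot y$ for some $c\in X$ and $b\in\R$.
\end{lem}

\begin{proof}
Mollification in $y$ preserves \eqref{eq.rigid} on a slightly smaller ball, and the conclusion passes to the limit. So we may assume that $N$ is smooth. Its derivative $L$ at a point satisfies $\langle Lv,v^m\rangle=0$ for all $v\in V$ and $m\ge0$. By \eqref{eq.peak}, the functional $v\mapsto(Lv)(t)$ vanishes on an open subset of $V_t$. Hence $(Lv)(t)=b(t)\dot v(t)$ for a continuous function $b$.

It follows that $\langle b\dot v,\psi(v)\rangle=0$ for every continuous $\psi$. Take $v=r(\cdot-t)$, and let $\psi$ concentrate at a level just below $r(0)$. The function $r$ takes this value at exactly two points $t_-<0<t_+$ per period, and a change of variables gives $b(t+t_-)=b(t+t_+)$. As $t$ is arbitrary, $b$ has arbitrarily small periods, so it is constant in time.

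The derivative of $N$ at $y$ is therefore $v\mapsto b(y)\dot v$. Symmetry of the second derivative gives $(\partial_{v'}b)\dot v=(\partial_vb)\dot v'$ for all $v,v'\in V$. Since $\dim V\ge2$, the function $b$ is also constant in $y$.
\end{proof}

Let $\mathcal L=\E\diag(\gamma_e'((\E^Ty^0)_e))\E^T$, a periodic matrix. Linearizing \eqref{eq.loop} in both the outputs and the controllers gives
\[
\Lambda(\xi,\pi)=\xi+\bG\mathcal L\xi+\bG\E\pi(\E^Ty^0),
\]
where $\xi\in X^n$ and $\pi=(\pi_e)$ is a family of polynomials.

\begin{lem}\label{lem.onto}
If $D$ is large enough, then $\Lambda$ maps onto $X^n$.
\end{lem}

\begin{proof}
As $\bG\mathcal L$ is compact, the range of $\Lambda$ is closed and has finite codimension. Suppose a functional $\ell\ne0$ annihilates it. Write $\ell(\bG\eta)=\sum_i\langle N_i,\eta_i\rangle$ with $N_i\in L_2$. Then $\ell(\xi)=-\sum_i\langle N_i,(\mathcal L\xi)_i\rangle$, so $N\ne0$. Taking $\xi=\bG\eta$ yields
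\begin{equation}\label{eq.adj}
N_i=-\bG^*\frac1n\sum_j\partial_x\gamma(y_i,y_j;y_i-y_j)(N_i-N_j).
\end{equation}
Varying $\pi$ yields $\langle N_i-N_j,(y_i-y_j)^m\rangle=0$ for all $i,j,m$. Normalize $\max_i\|N_i\|_{L_2}=1$. By \eqref{eq.adj}, all $N_i$ lie in a compact subset of $X$ that does not depend on $D$.

Suppose this happens along a sequence $D\to\infty$. The empirical measures of the $y_i$ converge weakly to the uniform measure. Along a subsequence, the finite sets $\{(y_i,N_i)\}$ converge in Hausdorff distance to a compact set $Z\subset\Omega\times X$, which projects onto $\Omega$. Any two points of $Z$ satisfy the relations \eqref{eq.rigid}.

If $(y,N)$ and $(y,\tilde N)$ both belong to $Z$, subtraction shows that $N-\tilde N$ is orthogonal to $v^m$ for all $v\in y-\Omega$, and hence for all $v\in V$. By \eqref{eq.peak}, $N=\tilde N$. So $Z$ is the graph of a nonzero continuous function $N(y)$, and $\max_i\|N_i-N(y_i)\|\to0$.

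By Lemma \ref{lem.rigid}, $N(y)=c+b\dot y$. Passing to the limit in \eqref{eq.adj} and using the chain rule, we obtain
\[
c+b\dot y=-b\,\bG^*\frac{d}{dt}\F\gamma(y)=b\,\bG^*\bG^{-1}\dot y\qquad(y\in\Omega).
\]
Setting $y=0$ gives $c=0$. Then $b(1-\overline{G_k}/G_k)=0$ for all $k\in\HH$. Some $G_k$ is not real, so $b=0$. This contradicts $N\ne0$.
\end{proof}

The polynomial network is enough to prove the corollary.

\begin{proof}[Proof of Corollary \ref{cor.threshold}]
On the subspace $\sum_iy_i=0$, the function $\Phi(y)-\lambda\|y\|^2/2$ is convex, with $\Phi$ as in \eqref{eq.Phi}. In an orthonormal basis of this subspace, the disagreement dynamics consist of $n-1$ copies of $G_\lambda$ in feedback with its gradient. Proposition \ref{prop.suff} gives sufficiency.

If $A-\beta BC$ is not Hurwitz for some $\beta\ge\lambda$, two agents with a proportional controller of gain $\beta/2$ give a counterexample, by observability. Otherwise, if i) fails for $G_\lambda$, use Proposition \ref{prop.witness} to build \eqref{eq.finite} for $G_\lambda$. Extend each $\gamma_e$ affinely outside $[-\bar x,\bar x]$ and add $\lambda x/n$ to it. As $\sum_iy_i=0$, this adds $-\lambda y_i$ to each input. So $y^0$ is a periodic output of a network of agents $G$ with coupling strength at least $\lambda$.
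\end{proof}

\subsection{Applying the Same Controller on All Edges}
We twice use a standard form of the inverse function theorem.

\smallskip\noindent
\emph{(N) Let $F$ be a $C^1$ map between Banach spaces, defined on the closed ball of radius $\varrho$ about $\xi_0$. Let $\Lambda$ have a bounded right inverse $\Lambda^\dagger$. If $\|F'-\Lambda\|\le1/(2\|\Lambda^\dagger\|)$ on the ball and $\|F(\xi_0)\|\le\varrho/(2\|\Lambda^\dagger\|)$, then $F$ has a zero in the ball, at which $F'$ has a bounded right inverse.}
\smallskip

Indeed, $\eta\mapsto\eta-F(\xi_0+\Lambda^\dagger\eta)$ is a contraction of the ball $\|\eta\|\le\varrho/\|\Lambda^\dagger\|$, and $F'\Lambda^\dagger$ is invertible. We also need a high-gain estimate.

\begin{lem}\label{lem.high}
Let $L_0$ be a constant positive definite matrix, and $\bG_K=(I+K\bG L_0)^{-1}\bG$. Along some sequence of integers $K\to\infty$, the operators $\sqrt K\bG_K$ from $L_2$ to $X$ are uniformly bounded and tend strongly to zero.
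\end{lem}

\begin{proof}
Diagonalize $L_0$. For an eigenvalue $\lambda$, the symbol of $\bG_K$ is $(G_k^{-1}+K\lambda)^{-1}$ when $k\neq0$ and $G_k\ne0$, and is zero otherwise. On each trigonometric polynomial, $\sqrt K\bG_K$ tends to zero. By density and the Cauchy--Schwarz inequality, it suffices to show that $\sum_k|G_k^{-1}+K\lambda|^{-2}=O(1/K)$.

Let $g_0>0$ be the high-frequency gain. For relative degree one, $G_k^{-1}=\jj k/g_0+O(1)$. So $|G_k^{-1}+K\lambda|\ge c_1(|k|+K)$ for large $K$, and the bound follows.

For relative degree two, $\re G_k^{-1}=-k^2/g_0+O(1)$. Put $s=\sqrt{g_0K\lambda}$. If $s$ stays at distance at least $\eta$ from $\mathbb Z$, then $|G_k^{-1}+K\lambda|\ge c_2s\,|s-|k||$ for large $K$, and the bound follows again. The set of $t>0$ for which $t\sqrt{g_0\lambda}$ is within $2\eta$ of $\mathbb Z$ has density $4\eta$. For small $\eta$, arbitrarily large $t$ avoid these sets for all eigenvalues at once, and we take $K=\lfloor t^2\rfloor$.
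\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.osc}]
Since $\alpha\sigma$ is a sigmoid, we may take $\alpha=1$. Fix a network given by Lemma \ref{lem.onto}. A finite-dimensional space of variations $\pi$ already makes $\Lambda$ onto. We parametrize it linearly by a vector $p$, and write $\gamma_e^p=\gamma_e+\pi_e^p$. The $C^1$ map
\[
F(y,p)=y+\bG\E\gamma^p(\E^Ty)
\]
vanishes at $(y^0,0)$. Its derivative there is onto and has a finite-dimensional null space, so it has a bounded right inverse.

\emph{Step 1: parallel sigmoid links.} For small $p$, the function $\gamma_e^p$ has positive derivative on $[-\bar x,\bar x]$. Let $c_e(l,p)$ be its inverse, for $l$ between the levels $l_\pm=\gamma_e(\pm(\bar x-\frac12))$. With $\sigma_\infty=\sup\sigma$, consider
\[
\gamma_e^R(x,p)=\frac1{2\sigma_\infty}\int_{l_-}^{l_+}\sigma\big(R(x-c_e(l,p))\big)\,dl .
\]
As $R\to\infty$, this tends to $\gamma_e^p(x)-(l_-+l_+)/2$ in $C^1$, for $|x|\le\bar x-1$ and small $p$. Indeed, after the substitution $l=\gamma_e^p(c)$, its derivatives in $x$ and $p$ are the integrals of $\partial_c\gamma_e^p(c)$ and $\partial_p\gamma_e^p(c)$ against the approximate identity $R\sigma'(R(x-c))/(2\sigma_\infty)$.

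For fixed $R$, the Riemann sums of step $2\sigma_\infty/(Rq)$ converge to $\gamma_e^R$ in $C^1$ as the integer $q$ grows. They have the form
\[
\frac1{Rq}\sum_l\sigma\big(Rx-\theta_{e,l}(p)\big),
\]
with smooth functions $\theta_{e,l}$. Since $\bG$ annihilates constants, using these sums in $F$ is a $C^1$-small change near $(y^0,0)$. Apply (N) and multiply the outputs by $R$. We obtain a solution $(Y^1,p^1)$ of
\begin{equation}\label{eq.multi}
Y+\bG\E\Big(\frac1q\sum_l\sigma\big((\E^TY)_e-\theta_{e,l}(p)\big)\Big)_e=0 ,
\end{equation}
at which the derivative in $(Y,p)$ has a bounded right inverse. Here $Y^1/R$ is as close to $y^0$ as we like. As $\E^Ty^0\neq0$ and $R$ may be arbitrarily large, we can make the amplitude of some entry of $\E^TY^1$ exceed $2\varepsilon$. We now fix $R$ and $q$.

\emph{Step 2: a consistent formation.} Equation \eqref{eq.multi} describes parallel links $(e,l)$ with different set-points, which do not come from a formation. To separate them, replace each vertex by a cluster of $Q\ge2$ vertices, where $Q$ is a multiple of $q$ that is at least the number of links. Each link of $e=(i,j)$ becomes an edge of weight $Q/q$ from cluster $i$ to cluster $j$, and no two such edges share a vertex. Give the initial vertex of link $(e,l)$ the target $\theta_{e,l}(p)$, and all other vertices the target $0$. Call this vector $y^\star(p)$. Finally, join the vertices of each cluster by a path of \emph{ties} of integer weight $K$, and let $\E_0$ be the incidence matrix of the ties.

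We seek $z\in X^{nQ}$ and $p$ such that
\begin{equation}\label{eq.big}
z+\bG\big[g(z,p)+K\E_0\sigma\big(\E_0^T(z-y^\star(p))\big)\big]=0 ,
\end{equation}
where the $C^1$ map $g$ collects the contributions of the links. Write $z=\bar z+z^\perp$, where $\bar z$ consists of the cluster averages, and split $g$ likewise. The ties cancel in the averages, so
\begin{equation}\label{eq.mean}
\bar z+\bG\bar g(\bar z+z^\perp,p)=0 .
\end{equation}
For $z^\perp=0$, this is exactly \eqref{eq.multi}.

The matrix $L_0=\E_0\diag\big(\sigma'(\E_0^Ty^\star(p^1))\big)\E_0^T$ is positive definite on vectors with zero cluster averages. Define
\begin{multline*}
\mathcal N(z^\perp,p)=\E_0\sigma\big(\E_0^T(z^\perp-y^\star(p))\big)\\
-\E_0\sigma\big(-\E_0^Ty^\star(p)\big)-L_0z^\perp .
\end{multline*}
Then $\mathcal N(0,p^1)=0$. As $\sigma$ is $C^2$, we also have $\|\mathcal N'\|=O(\|z^\perp\|+\|p-p^1\|)$. The second term of $\mathcal N$ is constant in time, so the remaining part of \eqref{eq.big} is implied by
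\begin{equation}\label{eq.perp}
z^\perp+\bG_K\big[g^\perp(z,p)+K\mathcal N(z^\perp,p)\big]=0 .
\end{equation}

Substitute $(\bar z,p,z^\perp)=(Y^1,p^1,0)+\xi/\sqrt K$, and multiply \eqref{eq.mean} and \eqref{eq.perp} by $\sqrt K$. Call the resulting map $F_K(\xi)$. Along the sequence of Lemma \ref{lem.high},
\[
F_K(0)=\big(0,\ \sqrt K\bG_Kg^\perp(Y^1,p^1)\big)\to0 ,
\]
and, uniformly for $\|\xi\|\le1$,
\[
F_K'(\xi)=\begin{pmatrix}\Lambda_1&\Lambda_2\\0&I\end{pmatrix}+o(1)+O(\|\xi\|).
\]
Here $\Lambda_1$ is the derivative of \eqref{eq.multi} at $(Y^1,p^1)$, and $\Lambda_2$ is a fixed bounded operator. The last term is $(\sqrt K\bG_K)(\sqrt K\mathcal N')$, so its implied constant is independent of $K$. The triangular operator has a bounded right inverse. Thus (N) applies on a small fixed ball once $K$ is large. We get a solution $(z,p)$ of \eqref{eq.big} with $z$ within $O(K^{-1/2})$ of $Y^1$.

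Let $-u$ be the bracket in \eqref{eq.big}, and let $u^0$ be the time average of $u$. The periodic response of the agents to $u$ is $y=z+G(0)u^0$. With the targets $y^\star=y^\star(p)+G(0)u^0$, we have $y-y^\star=z-y^\star(p)$. So the controllers reproduce $u$, and $y$ is a periodic output of the weighted network.

\emph{Step 3: removing the weights.} All weights are positive integers, so the weighted graph is the quotient of an unweighted graph by an equitable partition \cite{Godsil2001}. Explicitly, let $a$ be the largest weight, and replace each vertex by copies indexed by $\mathbb Z/a\mathbb Z$. For an edge $(i,j)$ of weight $a_e$, join copy $s$ of $i$ to copies $s,\dots,s+a_e-1$ of $j$. This graph is simple, and it is connected because an edge of weight $a$ becomes a complete bipartite graph. Give all copies of a vertex its target and its trajectory. Each copy then receives the original input, so this is a periodic trajectory of a $(\sigma,1)$-network. For large $K$, some link has amplitude larger than $\varepsilon$.
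\end{proof}

\section{Case Study: Two Agents That Are Not Passive}\label{sec.case}
Both agents below have relative degree two, so proportional output feedback cannot make either of them passive.

First, take the lag $G(s)=1/(s+1)^2$, which satisfies Assumption \ref{as.gain}. As $\im G(\jj\omega)<0$ for all $\omega>0$, equation \eqref{eq.corr} gives $r_u'(0)\ne0$ for every multisine. There is no witness, so all networks converge, as the Popov criterion also suggests. The gain can be chosen from data as in Remark \ref{rem.gain}.

Second, take a variant of O'Shea's plant \cite{OShea1967},
\[
G(s)=\Big(\frac{s+\eta}{s^2+2\xi s+1}\Big)^2,\qquad0<\xi<\frac1{\sqrt{24}} .
\]
For $0<\eta<2\xi$, the fraction has positive real part on the imaginary axis. So $G(\jj\omega)$ is never negative, and Assumption \ref{as.gain} holds. Every proportionally coupled network of copies of $G$ is therefore convergent.

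Now let $\omega_0=1/\sqrt2$, $\HH=\{1,2\}$ and $\rho_1=2\rho_2$. At $\eta=0$, the values $G(\jj\omega_0)$ and $G(2\jj\omega_0)$ have equal moduli and phases $\pm(\pi-\phi)$, where $\phi=2\arctan(2\sqrt2\xi)<\pi/3$. With $\theta=\omega_0\tau$, the function $r_u$ is a positive multiple of $r(\theta)=2\cos(\theta-\phi)+\cos(2\theta+\phi)$, and
\[
r(0)-r(\theta)=2(1-\cos\theta)\big(2\cos\phi+\cos(\theta+\phi)\big).
\]
Since $\cos\phi>1/2$, it is peaked. For small $\eta>0$, a small change of $\rho_1/\rho_2$ keeps $r_u'(0)=0$, so a witness still exists. By Theorem \ref{thm.main}, for every $\alpha>0$ there are a graph and a formation for which the controllers $\mu_e=\alpha\tanh(\zeta_e-\zeta_e^\star)$ admit a sustained oscillation of these agents.

\section{Conclusions and Future Work}\label{sec.concl}
For agents with a common strictly proper SISO linear part of infinite gain margin, the Zames--Falb condition is exactly what static monotone controllers need in order to converge on all graphs and formations. Committing to one sigmoid and one gain does not enlarge the class of usable agents, and a failure is always visible in a single periodic experiment.

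The construction gives no bound on the size of the graph, which may depend on the gain and on $\varepsilon$. It also does not show that the oscillation is attracting. Exact conditions for graphs of bounded degree, for agents with different linear parts, and for sigmoid consensus without disturbances are not settled here.

\appendix
\subsection{Proving Proposition \ref{prop.suff}}
\begin{proof}
The multiplier inequality at $\omega=0$ gives $G(0)+\kappa>0$ for all $\kappa>0$, so $G(0)\ge0$. Hence the equilibrium equation $y+G(0)\nabla\Phi(y)=0$ has a unique solution. After a shift, we may assume that $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

Let $1/\kappa$ be a Lipschitz constant of $\nabla\Phi$, and put $g=\nabla\Phi(y)$ and $z=y-\kappa g$. For a second point $y'$, the standard inequality
\[
\Phi(y')\ge\Phi(y)+g^T(y'-y)+\tfrac\kappa2\|g-g'\|^2
\]
rearranges to
\[
g^T(z-z')\ge\big(\Phi(y)-\tfrac\kappa2\|g\|^2\big)-\big(\Phi(y')-\tfrac\kappa2\|g'\|^2\big).
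\]
For $y\in L_2(\R)$, take $y'=y(\cdot-\tau)$ and integrate. This gives $\langle g,z\rangle\ge\langle g,z(\cdot-\tau)\rangle$ in $L_2(\R)$, and letting $\tau\to\infty$ gives $\langle g,z\rangle\ge0$. Hence $\langle g,z-h*z\rangle\ge0$ for the function $h$ belonging to $G+\kappa$.

If $y=-Gg+w$, then $z=-(G+\kappa)g+w$. Parseval's identity yields $\epsilon\|g\|^2\le2\|g\|\|w\|$, where $\epsilon>0$ is the infimum in the multiplier inequality. The same argument applies to $\theta\Phi$ for every $\theta\in[0,1]$, and all these loops are well posed. These are the hypotheses of the homotopy theorem \cite[Thm.~1]{Megretski1997}, so the loop is $L_2$-stable. Taking $w$ to be the free response gives $g\in L_2$. As $A$ is Hurwitz, the state tends to zero.
\end{proof}

\subsection{Proving Proposition \ref{prop.witness}}
\begin{proof}
Let $H=G+\kappa$. For a finite even measure $\nu$ on $\R$, define the real function
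\[
r_\nu(\tau)=-\int\big(G(\jj\omega)+\kappa/2\big)e^{\jj\omega\tau}\,d\nu(\omega).
\]
If $\nu$ has a finite second moment, then $r_\nu$ is $C^2$, and $r_\nu'(0)=\int\omega\im G\,d\nu$. We will use the following fact.

\smallskip\noindent
(S) If $r_\nu'(0)=0>r_\nu''(0)$, then $\nu$ gives positive mass to both $\{\omega\im G>0\}$ and $\{\omega\im G<0\}$.
\smallskip

Otherwise $G$ is real, hence nonnegative, $\nu$-almost everywhere. This would give $r_\nu''(0)=\int\omega^2(G+\kappa/2)\,d\nu\ge0$.

\emph{Step 1: separation.} The functions $\re[(1-\hat h)H]$ form a convex subset of $C([0,\infty])$, and all of them equal $\kappa$ at infinity. None of them is positive everywhere. By the Hahn--Banach and Riesz theorems, some probability measure $\rho$ on $[0,\infty]$ gives each of them a nonpositive integral. Letting $h$ concentrate at $-\tau$, we get
\[
\kappa\rho(\{\infty\})+\int_{[0,\infty)}\re\big[(1-e^{\jj\omega\tau})H\big]\,d\rho\le0 .
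\]
The case $\tau=0$ shows that $\rho(\{\infty\})=0$, and we symmetrize $\rho$ to an even probability measure on $\R$. The choice $h=0$ and the last inequality give
\begin{equation}\label{eq.sep}
r_\rho(0)\ge\frac\kappa2,\quad r_\rho(0)-r_\rho(\tau)\ge\frac\kappa2\int(1-\cos\omega\tau)\,d\rho .
\end{equation}
Adding the inequalities for $\pm\tau$ gives $\int(1-\cos\omega\tau)\re H\,d\rho\le0$. Since $\re H\ge\kappa/2$ for large $|\omega|$, division by $\tau^2$ and Fatou's lemma show that $\rho$ has a finite second moment. As $G(0)\ge0$, the first part of \eqref{eq.sep} shows that $\rho$ is not concentrated at $0$. Hence $r_\rho'(0)=0>r_\rho''(0)$.

\emph{Step 2: commensurate frequencies.} We find an even measure $\nu$ on a lattice $\omega_0\mathbb Z$, with finite second moment, for which $r_\nu$ is peaked.

If $r_\rho$ returns to its maximum, let $T>0$ be the first return time. By \eqref{eq.sep}, $\rho$ is supported on $(2\pi/T)\mathbb Z$, and $\nu=\rho$ works. So assume $r_\rho(\tau)<r_\rho(0)$ for all $\tau\ne0$.

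Let $b$ be the autocorrelation of a smooth, even, nonnegative bump supported in $[-\pi/2,\pi/2]$, normalized by $b(0)=1$. Then $b\geq0$, and $b(\theta)=\int\varphi(x)e^{\jj x\theta}dx$ for an even Schwartz probability density $\varphi$. Also, $1-b(\theta)\ge c_1\theta^2$ on $[-\pi,\pi]$ for some $c_1>0$. Poisson summation gives
\[
\sum_{k\in\mathbb Z}\varphi(k-x)e^{\jj(k-x)\theta}=b(\theta)\qquad(|\theta|\le\pi).
\]
Draw $\omega$ from $\rho$, and then draw $k$ with probability $\varphi(k-\omega/\omega_0)$. Let $\nu$ be the law of $k\omega_0$, and put $\xi=k\omega_0-\omega$. Conditionally on $\omega$, we have $\mathbb Ee^{\jj\xi\tau}=b(\omega_0\tau)$ for $|\tau|\le\pi/\omega_0$. In particular, $\mathbb E\xi=0$, $\mathbb E\xi^2=O(\omega_0^2)$ and $\mathbb E\xi^4=O(\omega_0^4)$ as $\omega_0\to0$.

The function $G(\jj\omega)$ and its derivatives are bounded. Expand $G(\jj\omega+\jj\xi)$ to first order, and use $|\mathbb E\xi e^{\jj\xi\tau}|\le|\tau|\mathbb E\xi^2$. For $|\tau|\le\pi/\omega_0$, we get
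\begin{equation}\label{eq.far}
|r_\nu(\tau)-b(\omega_0\tau)r_\rho(\tau)|\le c_2\omega_0^2(1+|\tau|).
\end{equation}
For $m\le2$ and bounded $\tau$, the second $\omega$-derivative of $\omega^m(G(\jj\omega)+\kappa/2)e^{\jj\omega\tau}$ is $O(1+\omega^2)$. Taylor's theorem therefore also gives
\begin{equation}\label{eq.near}
r_\nu-r_\rho=O(\omega_0^2)\ \text{ in $C^2$ of each bounded interval.}
\end{equation}

By (S), there are fixed intervals on which $\omega\im G$ is bounded away from zero, with either sign. Adding mass $O(\omega_0^2)$ at a lattice point in one of them, and at its negative, makes $r_\nu'(0)=0$. This preserves \eqref{eq.near}, and \eqref{eq.far} with a larger $c_2$. Now \eqref{eq.sep} and \eqref{eq.far} give
\[
r_\nu(0)-r_\nu(\tau)\ge\omega_0^2\big(\tfrac\kappa2c_1\tau^2-2c_2(1+|\tau|)\big).
\]
This is positive for $\tau_1\le|\tau|\le\pi/\omega_0$, where $\tau_1$ is independent of $\omega_0$. On $[-\tau_1,\tau_1]$, the estimate \eqref{eq.near} and $r_\nu'(0)=0$ show that $0$ is the unique, nondegenerate maximum for small $\omega_0$. So $r_\nu$ is peaked.

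\emph{Step 3: finitely many frequencies.} Truncating $\nu$ far out changes $r_\nu$ by a small amount in $C^2$. By (S), applied before truncation, we can restore $r_\nu'(0)=0$ by adding a small mass at fixed lattice points. Removing the atom at $0$ only adds a constant. So we may assume that $\nu$ has finite support, not containing $0$. Finally, add to $r_\nu$ the function $\frac\kappa2\int\cos\omega\tau\,d\nu$, which is maximal at $0$. The sum is peaked and equals \eqref{eq.corr} with $\rho_k=2\nu(\{k\omega_0\})$.
\end{proof}

\end{document}
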